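# The Exact Cost of Personalization to a Shared Feature Extractor

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized Federated Learning (PFL) trains a shared model together with parameters that each client keeps. Wu et al. observed that this can degrade the shared feature extractor, and left the cause open. We determine how much degradation is unavoidable for cross-entropy heads with weight decay $\lambda$, given $N$ arbitrarily heterogeneous clients with $n$ examples each. Joint training can lose order $1/(\lambda n)$ however large $N$ is. For small $\lambda$, we prove that the optimal degradation is, up to a factor independent of $n$ and $N$,

$$\exp\Big(-(1+o(1))\min\Big\{\tfrac12\log N,\ \tfrac{\pi\lambda}{2}\,n\,\beta^{-1}\big(\tfrac{\log N}{n}\big)\Big\}\Big).$$

Here $\beta(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$, its inverse is capped at $1$, and $o(1)$ vanishes with $\lambda$. Thus personalization costs nothing in the exponent exactly when $n$ exceeds $(1+o(1))\log N/(\pi\lambda)^2$. With unlimited clients, the floor is $e^{-(1+o(1))\pi\lambda n/2}$. We also give a local correction that only refits the head on subsets of a client's data. It reaches the threshold within a universal factor, in every dimension.

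## 1 Introduction

Federated Learning (FL) fits one model to data held by many clients. When client distributions differ, PFL lets each client adapt part of the model, such as its classifier [2, 3].

Wu et al. [1] identify a tension in this design. Without personalization during training, local features are mismatched with the global classifier. Yet in their linear-probe experiments, most methods that personalize during training learn worse features than FedAvg. Their method, FedPFT, keeps the personal part small by using prompts. They leave the reason for the degradation to future work.

One mechanism is classical. A personal head overfits its client's sample, so joint training rewards features that are easy to overfit. This error has the same sign on every client and survives aggregation. The harder question is **whether the degradation belongs to the training method or to the problem itself**.

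We show that almost all of it belongs to the method, and we compute the remainder. Table 1 gives three consequences.

| Method | Clients | Examples per client |
|---|---|---|
| Joint training | unlimited | $\Omega\big(1/(\lambda\varepsilon)\big)$ |
| Optimal | $\varepsilon^{-p}$, $p>2$ | $(1+o(1))\dfrac{4\log(1/\varepsilon)}{p\pi^2\lambda^2}$ |
| Optimal | unlimited | $(1+o(1))\dfrac{2\log(1/\varepsilon)}{\pi\lambda}$ |

*Table 1: Local data needed for worst-case degradation $\varepsilon$, as $\varepsilon\to0$ and then $\lambda\to0$.*

The paper makes three contributions.

- We find the minimax degradation for all $n$ and $N$, including the leading constant in its exponent (Theorem 1).
- We give a dimension-free correction of local losses and gradients, with exponentially small bias and variance $O(1/n)$ (Theorem 2). It also applies to strongly regularized prompts.
- We show that joint training can prefer pure noise to a feature that determines the label, on an instance where pooled training chooses correctly (Theorem 3).

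## 2 Related Work

**Shared-representation methods** have strong guarantees when the clients' optimal predictors lie in a common subspace [3–6]. Without such structure, the standard bounds contain a term that decays polynomially in $n$ and does not improve with $N$ [7, 8]. Aliakbarpour et al. [9] and Alon et al. [10] remove this term for suitable realizable classification problems. We assume neither realizability nor a correctly specified model.

**Bias corrections** address the incidental-parameter problem of Neyman and Scott [11]. Jackknife and orthogonalization methods remove any fixed number of terms from a bias expansion in $1/n$ [12–15]; see [16, 17] for general functionals. Our local correction combines the generalized jackknife [12] with Halmos's unbiased estimation of polynomials [18]. What is new is a dimension-free analysis at an order proportional to $n$. Exponentially small errors are known for average effects in certain discrete panel models [19, 20]; see also [21]. These works do not give a minimax law in $n$ and $N$ for a shared model.

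**Polynomial and Fourier methods** supply several of our tools. Moment-matching lower bounds go back to [22]. Vinayak et al. [23] find the resolution limits $1/n$ and $1/\sqrt{n\log N}$ for populations of coins, the closest precedent for our regimes. Kong and Valiant [24] estimate optimal least-squares risk by polynomials. Stefanski [25] showed that the poles of the logistic function obstruct unbiased estimation under Gaussian noise. We also use the Poisson estimator [26] and the Kac–Rice change of variables, familiar from objective perturbation [27].

## 3 Methodology

### 3.1 Framework Overview

Both of our methods follow three steps.

1. A client receives a shared model.
2. It estimates, with very small bias, the loss that this model would have after personalization on the client's *population* distribution.
3. The server aggregates these estimates and minimizes over shared models.

### 3.2 Problem Formulation

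Examples $z=(x,y)$ lie in a finite set, whose size enters no bound. There are $Y\ge2$ classes. A shared model $\theta$ provides features $\phi_\theta(x)\in\mathbb R^m$ and global logits $g_\theta(x)\in\mathbb R^Y$. A client corrects mismatch with a matrix $W\in\mathbb R^{Y\times m}$, which has $d=Ym$ entries:

$$\ell(W;z)=\mathrm{CE}\big(g_\theta(x)+W\phi_\theta(x),\,y\big).$$

The case $g_\theta=0$ is a fully personal head. For $0<\lambda\le1$ and a client distribution $D$, set

$$J_D(W)=\mathbf E_D\,\ell(W;z)+\tfrac\lambda2\|W\|^2,\qquad F_\theta(D)=\min_WJ_D(W).$$

Clients are drawn independently from an unknown law $Q$, and each holds $n$ independent examples. As in the bilevel formulation of [1], the target is

$$R(\theta)=\mathbf E_{D\sim Q}F_\theta(D).$$

An algorithm returns $\hat\theta$ from a candidate set $\Theta$. Its **degradation** is $\mathbf E R(\hat\theta)-\min_\Theta R$.

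**Assumption 1.** For all $\theta$ and $z$, $\|\phi_\theta(x)\|\le1$ and $\ell(0;z)\le B$, where $B\ge1$. Also $|\Theta|\le P$, where $P\ge2$.

Let $\Delta(n,N)$ be the degradation of the best algorithm under the worst $Q$, maximized over example spaces and candidate sets that satisfy Assumption 1.

### 3.3 The Local Correction

The client splits its data into $r$ blocks of size $b$. For $I\subseteq[r]$, let $D_I$ be the empirical distribution of the blocks in $I$. For $F=F_\theta$ or $F=\nabla_\theta F_\theta$, it reports

$$T=\frac1{r!}\sum_{\emptyset\ne I\subseteq[r]}(-1)^{r-|I|}\,|I|^r\,F(D_I).\tag{1}$$

The case $r=1$ is joint training.

### 3.4 The Fourier Estimator

The optimal exponent needs a second method. Fourier inversion of the condition $\nabla J_D(W)=0$ expresses $F_\theta(D)$ through polynomials in $D$ and exponentials of linear functions of $D$. The client estimates these directly, without fitting a head. The estimator is given in (5).

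## 4 Main Results

Write $\kappa=1/\lambda$, $\gamma=\pi\lambda/2$ and $L=\log N$. With $\beta$ as in the abstract, define

$$k_*=n\cdot\max\{x\in[0,1]:\beta(x)\le L/n\},\qquad \mathcal E=\min\{L/2,\ \gamma k_*\}.$$

### 4.1 The Optimal Degradation

**Theorem 1.** *For every $\delta\in(0,1)$ there is $\lambda_0(\delta)>0$ with the following property. If $\lambda\le\lambda_0$ and $B\ge9\kappa$, then for some $K=K(\delta,\lambda,d,B,P)$ and all $n\ge1$, $N\ge2$,*

$$K^{-1}e^{-(1+\delta)\mathcal E}\ \le\ \Delta(n,N)\ \le\ Ke^{-(1-\delta)\mathcal E}.$$

*The upper bound holds for every $B\ge1$. The lower bound uses two candidates and one feature, and holds even if the server sees all raw data.*

Since $\beta(x)=x^2+O(x^4)$ and $\beta(1)=\log4$, there are three regimes. Each rate below holds up to a factor $1+o(1)$ in its exponent.

- **Enough local data.** For $n\ge L/(\pi\lambda)^2$, the rate is $N^{-1/2}$, as if every sampled client's distribution were known.
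- **Scarce local data.** For $L\ll n\le L/(\pi\lambda)^2$, the rate is $e^{-\gamma\sqrt{nL}}$. At a fraction $a$ of the threshold, this is $N^{-\sqrt a/2}$.
- **Saturation.** For $N\ge4^n$, the rate is $e^{-\gamma n}$.

### 4.2 Efficiency in High Dimension

The letters $c,C,C_0$ denote positive universal constants. Let $A\ge1$. Call a smooth map $F$ from distributions to a Euclidean space **$(M,A)$-analytic** if

$$\|F^{(k)}(\mu)[v_1,\dots,v_k]\|\le M(Ak)^k$$

for all $k\ge0$, all distributions $\mu$, and all $v_i$ that are differences of two distributions.

**Theorem 2.** *If $F$ is $(M,A)$-analytic, $b\ge2C_0A^2$ and $n=rb$, then (1) satisfies*

$$\|\mathbf ET-F(D)\|\le M\Big(\frac{C_0A^2}{b}\Big)^{r/2},\qquad \mathbf E\|T-F(D)\|^2\le\frac{CM^2A^2}{n}.$$

*For every $\lambda\le1$, $F_\theta$ is $(CB,C\kappa)$-analytic. Hence, for all $m$ and $Y$,*

$$\Delta(n,N)\le CB\Big(e^{-c\lambda^2n}+\sqrt{\log P/N}\Big).$$

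*If the $\theta$-Jacobians of $g_\theta$ and $\phi_\theta$ have operator norm at most $G$, then $\nabla_\theta F_\theta$ is $(CG\kappa,C\kappa)$-analytic.*

The correction uses fewer than $2^r$ convex fits. For any fixed $a>0$, taking $b$ to be a large multiple of $A^2$ gives bias $\varepsilon$ with $O((M/\varepsilon)^a)$ fits.

### 4.3 Comparison with Joint Training

Let $D_n$ be a client's empirical distribution. At the minimizer of $J_D$, let $H$ be the Hessian of $J_D$ and $\Sigma$ the covariance of $\nabla\ell$.

**Theorem 3.** *For $n\ge\kappa^2$,*

$$\mathbf EF_\theta(D_n)=F_\theta(D)-\frac{\operatorname{tr}(H^{-1}\Sigma)}{2n}+O\Big(\frac{B\kappa^4}{n^2}\Big).$$

*For $n\ge C\kappa^3$, there is an instance with identical clients, $g_\theta=0$, and two extractors whose linear-probe accuracies are $1/2$ and $1$. As $N\to\infty$, joint training selects the first and has degradation $\kappa/(8n)$. Pooled training with one shared head selects the second.*

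The trace term is Takeuchi's classical correction [28]. It shows that joint training favors features whose gradient noise is large relative to their curvature.

## 5 Conclusion

Joint training can impose a bias of order $1/n$ on a shared feature extractor. For regularized cross-entropy heads, the unavoidable bias is exponentially small, and logarithmically many examples per client are necessary and sufficient to recover the rate $N^{-1/2}$. The constant at this threshold is set by the complex poles of the softmax.

## Appendix A: Limitations and Future Work

We measure the shared model by its population loss after optimal personalization. A client still pays for estimating its own final head.

Theorem 1 is a worst-case result for algorithms that output a member of $\Theta$. Its hard instance has global logits of order $1/\lambda$, so milder mismatch may allow better exponents. Its prefactor $K$ grows rapidly with $d$, whereas Theorem 2 is dimension-free but loses a constant in the threshold.

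Weakly regularized nonconvex prompts are not covered. Theorem 3 proves one mechanism of degradation; we have not measured its share in the experiments of [1].

## Appendix B: Theoretical Analysis

### B.1 Problem Setup

We drop $\theta$ when it is fixed. Matrix norms are Frobenius norms, and $\langle\cdot,\cdot\rangle$ extends bilinearly to complex arguments. For real $W$ we have $\|\nabla\ell\|\le\sqrt2$. Hence the minimizer $W_*$ of $J_D$ satisfies $\|W_*\|\le\sqrt2\kappa$. Also $0\le F\le B$.

In the arguments for Theorem 1, fix $\delta\le1/4$ and take $\lambda$ small in terms of $\delta$ alone. The constants $c_\delta,C_\delta$ depend only on $\delta$. The constant $K$ depends on $(\delta,\lambda,d,B,P)$. All may change between lines.

The function $\beta$ is increasing and convex, and $x^2\le\beta(x)\le2x^2$.

### B.2 Propositions

**Proposition 1 (Durrmeyer operator [29]).** *Let $t$ be uniform on $[-1,1]$ and $j\mid t\sim\mathrm{Bin}(n,(1+t)/2)$. Then $j$ is uniform on $\{0,\dots,n\}$. The self-adjoint operator $\mathcal Mq=\mathbf E[\mathbf E[q(t)\mid j]\mid t]$ has the Legendre polynomials as eigenfunctions. Its eigenvalue in degree $k$ is zero for $k>n$, and otherwise is*

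$$\sigma_{n,k}=\prod_{a=1}^k\frac{n+1-a}{n+1+a}.$$

Since $\beta'(x)=\log\frac{1+x}{1-x}$ is increasing, comparison with an integral gives, for $k\le n$,

$$(n+1)\,\beta\Big(\frac k{n+1}\Big)\le\log\frac1{\sigma_{n,k}}\le(n+1)\,\beta\Big(\frac{k+1}{n+1}\Big).\tag{2}$$

**Proposition 2 (Bernstein and Markov [30]).** *Let $f$ be holomorphic and bounded by $M$ in the ellipse with foci $\pm1$ and semi-minor axis $\sinh a$. Then the coefficients in $f(\cos\vartheta)=\sum_kf_k\cos k\vartheta$ satisfy $|f_k|\le2Me^{-ak}$. Also, a real polynomial $q$ of degree at most $k$ on $[0,h]$ satisfies $|q'(0)|\le(2k^2/h)\max|q|$.*

**Proposition 3 (Earle–Hamilton [31]).** *A holomorphic map from an open ball into a smaller concentric ball has a unique fixed point, which is the limit of its iterates.*

If the map depends holomorphically on parameters, so does the fixed point, by Montel's theorem.

### B.3 Lemmas

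Put $\eta=(1-\delta)\pi/\sqrt2$. For real $\omega\ne0$, write

$$s=\sqrt2\|\omega\|,\qquad X=\langle\omega,\nabla\ell(W;z)\rangle.$$

We call $\{\operatorname{Im}W=\eta\,\omega/\|\omega\|\}$ the *shifted contour*. On it,

$$|e^{i\lambda\langle\omega,W\rangle}|=e^{-(1-\delta)\gamma s}.\tag{3}$$

**Lemma 1 (Softmax off the real axis).** *The loss is holomorphic for $\|\operatorname{Im}W\|<\pi/\sqrt2$. Its gradient and Hessian are bounded by $K$ for $\|\operatorname{Im}W\|\le\eta$. For real $W$, $|X|\le s$. On the shifted contour,*

$$\operatorname{Im}X\ge0,\qquad |X|^2\le s^2+C_\delta\,s\operatorname{Im}X.$$

*Proof.* Let $p$ be the softmax of the real parts of the logits, and let $v$ be their imaginary parts. Any two coordinates of $v$ differ by at most $\sqrt2\|\operatorname{Im}W\|<\pi$. So $Z=\mathbf E_pe^{iv}$ is nonzero, and $|Z|\ge\sin(\delta\pi/2)$ when $\|\operatorname{Im}W\|\le\eta$. This proves the first two claims.

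Let $\alpha=\omega\phi(x)\in\mathbb R^Y$, whose coordinates differ by at most $s$. For real $W$, $X=\mathbf E_p\alpha-\alpha_y$, so $|X|\le s$.

On the shifted contour, $v=u\alpha$ with $u=\eta/\|\omega\|$, and $X=\mathbf E_p[(\alpha-\alpha_y)e^{iu\alpha}]/Z$. Thus $|X|\le C_\delta s$. Let $\alpha'$ be an independent copy of $\alpha$ under $p$. Since $u|\alpha-\alpha'|\le(1-\delta)\pi$,

$$\operatorname{Im}X=\frac{\mathbf E[(\alpha-\alpha')\sin(u(\alpha-\alpha'))]}{2|Z|^2}\ge c_\delta\,u\operatorname{Var}_p\alpha.$$

On the other hand,

$$|X|-s\le\frac{|\operatorname{Cov}_p(\alpha,e^{iu\alpha})|}{|Z|}\le\frac{u\operatorname{Var}_p\alpha}{|Z|}\le C_\delta\operatorname{Im}X.$$

Multiply by $|X|+s\le C_\delta s$. ∎

Define an entire cutoff function and a Fourier integral by

$$\chi(W)=\pi^{-d/2}\int_{\|U\|\le2\kappa+n}e^{-\langle W-U,W-U\rangle}dU,$$

$$\mathcal I_D(\omega)=(2\pi)^{-d}\int_{\mathbb R^d}\chi(W)\,J_D(W)\det\nabla^2J_D(W)\,e^{i\langle\omega,\nabla J_D(W)\rangle}dW.$$

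Gaussian tail bounds give, for real $W$ and $V$,

$$|\chi(W+iV)|\le e^{\|V\|^2}\chi(W),\qquad\int\chi\,(1+\|W\|^2)\,dW\le Kn^K,\qquad0\le1-\chi(W_*)\le Ke^{-n}.\tag{4}$$

**Lemma 2 (Fourier representation).** *For $0\le S\le n$,*

$$\Big|F(D)-\int_{s\le S}\mathcal I_D(\omega)\,d\omega\Big|\le Kn^Ke^{-(1-\delta)\gamma S}.$$

*Proof.* The integrand of $\mathcal I_D$ is holomorphic and has Gaussian decay, so we may move to the shifted contour. Lemma 1, (3) and (4) then give $|\mathcal I_D(\omega)|\le Kn^Ke^{-(1-\delta)\gamma s}$.

By strong convexity, $\nabla J_D$ is a diffeomorphism of $\mathbb R^d$. Changing variables shows that $\mathcal I_D$ is the normalized Fourier transform of the continuous integrable function $(\chi J_D)\circ(\nabla J_D)^{-1}$. Inversion at zero gives $\int\mathcal I_D=\chi(W_*)F(D)$. Now integrate the decay bound over $s>S$ and use (4). ∎

**Lemma 3 (Dimension-free analyticity).** *For every $\lambda\le1$, the two analyticity claims of Theorem 2 hold.*

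*Proof.* Let $p=\operatorname{softmax}(u)$ with $u$ real. For a complex vector $a$, write $\tilde a=a-\mathbf E_pa$ and $\|a\|_p^2=\mathbf E_p|\tilde a|^2$. We have

$$\langle a,\operatorname{softmax}(u+v)-p\rangle=\mathbf E_p[\tilde ae^{\tilde v}]\,/\,\mathbf E_pe^{\tilde v}.$$

For $\|v\|_\infty\le1/4$, the bound $|e^{\tilde v}-1-\tilde v|\le|\tilde v|^2$ shows that this differs from $\mathbf E_p[\tilde a\tilde v]$ by at most $C\|v\|_\infty\|a\|_p\|v\|_p$.

Fix a distribution $\mu$ with minimizer $W_*$ and Hessian $H$. The associated Hermitian norm is $\|V\|_H^2=\mathbf E_\mu\|V\phi\|_p^2+\lambda\|V\|^2$. Let $\mathcal R(V)=\nabla J_\mu(W_*+V)-HV$. By Cauchy–Schwarz, for $\|V\|\le1/4$,

$$\|H^{-1}\mathcal R(V)\|_H\le C\|V\|\,\|V\|_H.$$

For a complex measure $\nu$, the equation $\nabla J_{\mu+\nu}(W_*+V)=0$ reads

$$V=-H^{-1}\big(\mathcal R(V)+\mathbf E_\nu\nabla\ell(W_*+V)\big).$$

On the ball $\|V\|_H<c_0\sqrt\lambda$ we have $\|V\|<c_0$. So the right side has $H$-norm at most $Cc_0^2\sqrt\lambda+C\|\nu\|_1/\sqrt\lambda$. For small universal $c_0,c_1$ and $\|\nu\|_1<c_1\lambda$, this is at most half the radius.

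Proposition 3 gives a holomorphic solution $V(\nu)$. By uniqueness it is real for real $\nu$, so it gives the minimizer whenever $\mu+\nu$ is a distribution. The resulting extension of $F$ is bounded by

$$J_\mu(W_*)+C+c_1\lambda(B+2\kappa+C)\le CB.$$

By the envelope theorem, $\nabla_\theta F=\mathbf E[(\partial_\theta g+W\partial_\theta\phi)^\top(\operatorname{softmax}-e_y)]$ at the minimizer. Its extension is bounded by $CG\kappa$. Cauchy's estimate on a polydisc of radii $c_1\lambda/(2k)$ bounds the $k$-th derivatives as required. ∎

An empirical distribution can lie far outside this neighborhood of analyticity. The next lemma shows that the Taylor expansion is still accurate in mean square.

**Lemma 4 (Taylor remainder).** *Let $F$ be $(M,A)$-analytic, and let $D_h$ be the empirical distribution of $h$ draws from $D$. For $r\ge1$ and $x=A^2r/h$,*

$$\Big\|F(D_h)-\sum_{k<r}\frac1{k!}F^{(k)}(D)[(D_h-D)^k]\Big\|_{L^2}\le MC^r\max\{x^{r/2},x^r\}.$$

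*Proof.* Let $\xi_a=\delta_{z_a}-D$ and $\mu_t=D+(t/h)\sum_a\xi_a$. By Taylor's formula, the left side is at most $\sup_{t\in[0,1]}\|F^{(r)}(\mu_t)[(D_h-D)^r]\|_{L^2}/r!$. The square of this norm is

$$h^{-2r}\sum_{\mathbf a\in[h]^{2r}}\mathbf E\,\Gamma_{\mathbf a}(\mu_t),$$

where

$$\Gamma_{\mathbf a}(\mu)=\big\langle F^{(r)}(\mu)[\xi_{a_1},\dots,\xi_{a_r}],\ F^{(r)}(\mu)[\xi_{a_{r+1}},\dots,\xi_{a_{2r}}]\big\rangle.$$

Fix $\mathbf a$. Let $U$ be the set of indices that occur exactly once, let $u=|U|$, and let $p$ be the number of other distinct indices. Then

$$\mathbf E\,\Gamma_{\mathbf a}(\mu_t)=\mathbf E\sum_{U'\subseteq U}(-1)^{|U'|}\,\Gamma_{\mathbf a}\Big(\mu_t-\frac th\sum_{a\in U'}\xi_a\Big).$$

Indeed, a term with $a\in U'$ is linear in the centered variable $\xi_a$ and otherwise independent of $z_a$, so its mean is zero.

The alternating sum is a mixed difference of order $u$ over a box of distributions. By the product rule and $u\le2r$, it is at most $h^{-u}2^uM^2(3Ar)^{2r+u}$ in absolute value.

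Since $p\le r$, the number of tuples of type $(u,p)$ is at most

$$\binom{2r}uh^u\binom hp\,p^{2r-u}\le(4e)^rh^{u+p}r^{2r-u-p}.$$

Put $q=2r-p\in[r,2r]$. From $u+2p\le2r$ we get $2r+u\le2q$. So this type contributes at most $M^2C^rr^{2r}(A^2r/h)^q$ to the squared norm. Sum over at most $(2r+1)^2$ types and use $r^r\le e^rr!$. ∎

For the lower bound, take two classes, one feature and label $1$. Write $\operatorname{sp}(u)=\log(1+e^u)$. If $o$ is the global logit margin and $w=W_1-W_2$, the loss is $\operatorname{sp}(-o-w\phi)$. After minimizing over $W_1+W_2$, the penalty is $\lambda w^2/4$.

For $t\in[-1,1]$ and $\tau\in[0,\delta]$, define $D_{t,\tau}$ by

| $(o,\phi)$ | $(-8\kappa,\pm1)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|
| Probability | $(1-\delta)(1\pm t)/2$ | $\tau$ | $\delta-\tau$ |

Assumption 1 holds with $B=9\kappa$. Let $\psi_k(\cos\vartheta)=\sin((k+1)\vartheta)$ for $\vartheta\in[0,\pi]$. Then $|\psi_k|\le1$, and $\psi_k$ is orthogonal in $L^2([-1,1],dt)$ to all polynomials of degree below $k$.

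**Lemma 5 (A hard family).** *There is $k_0=k_0(\delta,\lambda)\ge2$ such that, for every even $k\ge k_0$, the function $\Psi(\tau)=\int_{-1}^1F(D_{t,\tau})\psi_k(t)\,dt$ satisfies*

$$\max_{0\le\tau\le\delta}|\Psi(\tau)|\ge K^{-1}k^{-3}e^{-(1+2\delta)\gamma k}.$$

*Proof.* At $\tau=0$, the objective is, up to a constant, $(1-\delta)(-tw+\zeta(w,t))+\lambda w^2/4$, where

$$\zeta(w,t)=\tfrac{1+t}2\operatorname{sp}(w-8\kappa)+\tfrac{1-t}2\operatorname{sp}(-w-8\kappa).$$

Its minimizer solves $w=\alpha(t-\partial_w\zeta)$ with $\alpha=2\kappa(1-\delta)$. For complex $|t|<2$ and $|w|<6\kappa$, we have $|\partial_w\zeta|\le6e^{-2\kappa}$. Proposition 3 therefore gives a holomorphic extension

$$w(t)=\alpha t+O(\kappa e^{-2\kappa}).$$

It is odd and real on the real axis. By Cauchy's estimate on $w'$, it is injective on $|t|<3/2$.

It follows that $\cosh(w(t)/2)$ has simple zeros at $\pm it_0$, where

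$$t_0=(\pi+o(1))/\alpha\le(1+2\delta)\gamma.$$

Its other zeros in this disc have $|\operatorname{Im}t|>2.5\,t_0$. Thus

$$f(t):=\log\cosh(w(t)/2)=\log(1+t^2/t_0^2)+f^{\rm reg}(t),$$

where $f^{\rm reg}$ is holomorphic near the closed ellipse with foci $\pm1$ and semi-minor axis $2t_0$.

Let $a=\operatorname{arcsinh}t_0\le t_0$. Then

$$\log\Big(1+\frac{\cos^2\vartheta}{t_0^2}\Big)=\text{const}+2\sum_{j\ge1}\frac{(-1)^{j+1}}je^{-2ja}\cos2j\vartheta.$$

By Proposition 2, the coefficients of $f^{\rm reg}$ decay at a strictly faster exponential rate.

The envelope theorem gives $\partial_\tau F(D_{t,0})=f(t)-w(t)/2$. The odd term $w/2$ is orthogonal to the even function $\psi_k$. Hence, for large even $k$,

$$|\Psi'(0)|=\tfrac\pi4|f_k-f_{k+2}|\ge e^{-kt_0}/k.$$

Finally, Lemma 3 gives $|\Psi^{(j)}|\le2M(Aj)^j$ with $M,A\le K$. Put $\tau_1=\min\{\delta,1/(e^2A)\}$. On $[0,\tau_1]$, the degree-$k$ Taylor polynomial of $\Psi$ has error at most $2Me^{-k}$. Markov's inequality yields

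$$|\Psi'(0)|\le(2k^2/\tau_1)\big(\max|\Psi|+2Me^{-k}\big).$$

Since $t_0<1/2$, the claim follows for large $k$. ∎

### B.4 Theorems and Discussion

#### Proof of Theorem 1: upper bound

*Reductions.* We have $k_*\ge\min\{n,\sqrt{nL/2}\}$, so $\mathcal E=L/2$ whenever $n\ge\lceil L/\gamma^2\rceil$. Discard any examples beyond that number. Then $L\ge\gamma^2(n-1)$, which gives $n\le1+2\mathcal E/\gamma^2$. Consequently any factor $n^K$ is at most $K'e^{\delta\mathcal E}$.

Bounded $n$ is covered by $\Delta\le B$, since $\mathcal E\le\gamma n$. We may therefore assume that $n$ is large, and in particular that $n'=n-d-1\ge(1-\delta)n$.

*The estimator.* Use $d+1$ examples to estimate $J_D\det\nabla^2J_D$: one for $J_D$, and a different one for each row of the Hessian. By multilinearity, the product $\hat Q(W)$ is unbiased. It is holomorphic and bounded by $K(1+\|W\|^2)$ for $\|\operatorname{Im}W\|\le\eta$.

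Let $X_1,\dots,X_{n'}$ be the values of $X$ on the other examples. Below we construct a statistic $\hat e$ of these values whose mean, for real $W$ and $s\le S$, is within $\varepsilon_0$ of $e^{i\mathbf E_DX}$. The client reports

$$\hat F=\operatorname{Re}\ (2\pi)^{-d}\int_{s\le S}\int_{\mathbb R^d}\chi(W)\,\hat Q(W)\,e^{i\lambda\langle\omega,W\rangle}\,\hat e\ dW\,d\omega.\tag{5}$$

The server minimizes the average report. Lemma 2, Hoeffding's inequality and a union bound over $\Theta$ give

$$\Delta\le Kn^K\big(e^{-(1-\delta)\gamma S}+\varepsilon_0\big)+KN^{-1/2}\sup|\hat F|.\tag{6}$$

Let $x_\delta=\min\{1/C_\delta,\delta/4\}$, with $C_\delta$ from Lemma 1.

*Case 1: $k_*\le x_\delta n$.* Take $S=(1-\delta)k_*$, $\nu=(1-\delta)n'$ and

$$\hat e=\sum_{j=0}^{n'}e^{-\nu}\frac{\nu^j}{j!}\prod_{a=1}^j\Big(1+\frac{iX_a}\nu\Big).$$

Without truncation, its mean would be exactly $e^{i\mathbf E_DX}$. We have $s/\nu\le2x_\delta$, so $\rho=\sqrt{1+s^2/\nu^2}\le1+\delta^2/4$. The truncation error is therefore at most

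$$\sum_{j>n'}e^{-\nu}\frac{(\nu\rho)^j}{j!}\le(1-\delta)^{n'}e^{n'\rho-\nu}\le e^{-\delta^2n'/4}\le e^{-\mathcal E},$$

where the last step uses that $\lambda$ is small.

To bound $\hat F$, move the inner integral in (5) to the shifted contour, separately for each sample. By Lemma 1,

$$\Big|1+\frac{iX_a}\nu\Big|^2=1-\frac{2\operatorname{Im}X_a}\nu+\frac{|X_a|^2}{\nu^2}\le\rho^2.$$

Thus $|\hat e|\le e^{\nu(\rho-1)}\le e^{s^2/(2\nu)}$. With (3) and (4),

$$|\hat F|\le Kn^K\max_{0\le s\le S}\exp\Big(-(1-\delta)\gamma s+\frac{s^2}{2\nu}\Big).$$

The exponent is convex in $s$, so the maximum is at an endpoint. Also $k_*^2\le nL$, so $S^2/(2\nu)\le L/2$. Hence

$$N^{-1/2}|\hat F|\le Kn^K\max\{N^{-1/2},e^{-(1-\delta)\gamma S}\}.$$

Now (6) gives $\Delta\le Kn^Ke^{-(1-\delta)^2\mathcal E}$.

*Case 2: $k_*>x_\delta n$.* Take $k=\lfloor(1-\delta)^2k_*\rfloor-1$ and $S=(1-\delta)k$. Choose $a=a(\delta)>0$ with $(1-\delta)\sinh a<a$. For $s\le S$, let $q_s$ be the degree-$k$ Chebyshev truncation of $e^{ist}$. By Proposition 2, its error on $[-1,1]$ is at most

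$$\varepsilon_0=C_\delta e^{-c_\delta k}\le Ke^{-\mathcal E}.$$

Apply Proposition 1 with $n'$ trials, and set $h_s(j)=\mathbf E[\mathcal M^{-1}q_s\mid j]$. This is unbiased for $q_s(t)$. Its mean square under uniform $j$ is at most $K/\sigma_{n',k}$. By (2) and the convexity of $\beta$,

$$\log(1/\sigma_{n',k})\le n\,\beta\big((1-\delta)k_*/n\big)\le(1-\delta)L.$$

Therefore $\max_j|h_s(j)|\le K\sqrt n\,N^{(1-\delta)/2}$.

For real $W$, round each $X_a/s\in[-1,1]$ independently to a sign with that mean. Let $j$ count the positive signs, and let $\hat e$ be the average of $h_s(j)$ over the rounding. Its mean is $q_s(\mathbf E_DX/s)$, as required.

It follows that $N^{-1/2}|\hat F|\le Kn^KN^{-\delta/2}$. In this case $L\ge n\beta(x_\delta)$, so $N^{-\delta/2}\le e^{-\gamma n}\le e^{-\mathcal E}$ for small $\lambda$. Now (6) gives $\Delta\le Kn^Ke^{-(1-\delta)^4\mathcal E}$.

In both cases, absorb $n^K$ and rescale $\delta$. ∎

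#### Proof of Theorem 1: lower bound

Let $k$ be the least even integer that is at least $\max\{k_*+1,k_0\}$. Take the maximizing $\tau$ in Lemma 5. Define priors $\Pi_\pm$ on $[-1,1]$ with densities $(1\pm\psi_k/4)/2$.

An input is a pair $(x^1,x^2)$, and candidate $a\in\{1,2\}$ reads only $x^a$. A client has independent parameters $t^1,t^2$ and draws the components independently from $D_{t^1,\tau}$ and $D_{t^2,\tau}$. Under $Q_+$ the parameters have law $\Pi_+\times\Pi_-$, and under $Q_-$ they have law $\Pi_-\times\Pi_+$. Thus

$$R(1)-R(2)=\pm\Psi(\tau)/4\quad\text{under }Q_\pm.$$

A sample from $D_{t,\tau}$ can be simulated from $n$ signs of mean $t$, for which the count $j$ is sufficient. Under $\Pi_\pm$, the law of $j$ has density $1\pm h/4$ relative to the uniform law, where $h=\mathbf E[\psi_k\mid j]$.

If $k>n$, then $h=0$. Otherwise $k_*<n$, so $n\beta(k_*/n)=L$. Since $k/(n+1)\ge k_*/n$, Proposition 1 and (2) give $\mathbf Eh^2\le\sigma_{n,k}\le1/N$. In either case, the squared Hellinger distance for one component is at most

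$$\mathbf E\big(\sqrt{1+h/4}-\sqrt{1-h/4}\big)^2\le\frac1{15N}.$$

There are $2N$ independent components. The two laws of the full data therefore have total variation distance at most $\sqrt{2/15}<1/2$. Every algorithm picks the worse candidate with probability at least $1/4$ under one of them. Hence

$$\Delta\ge|\Psi(\tau)|/16\ge K^{-1}e^{-(1+3\delta)\gamma k_*}.$$

Separately, take $\phi=0$ and two types of point-mass clients, each favoring a different candidate by the same constant. Give the types probabilities $1/2\pm c/\sqrt N$. The same testing argument gives $\Delta\ge c'N^{-1/2}$.

Take the larger of the two bounds and rescale $\delta$. For larger $m$, pad the features with zeros. For larger $Y$, let the extra global logits tend to $-\infty$; the values converge uniformly because $\|W_*\|\le\sqrt2\kappa$. ∎

#### Proof of Theorem 2

Put $\epsilon=A^2/b$ and $\Xi_a=D_{\{a\}}-D$. In (1), split $F$ into its Taylor polynomial of degree $r-1$ at $D$ and the remainder. This gives $T=U+V$.

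Apply Lemma 4 with $h=jb$ to each subset of $j$ blocks:

$$\|V\|_{L^2}\le\sum_{j=1}^r\binom rj\frac{j^r}{r!}\,MC^r\epsilon^{r/2}\Big(\frac rj\Big)^r\le M(C_0\epsilon)^{r/2}.$$

Let $t\in\{0,1\}^r$ be the indicator of $I$. Then $|I|^r$ times the Taylor polynomial at $D_I$ equals

$$\sum_{k<r}\frac1{k!}\Big(\sum_at_a\Big)^{r-k}F^{(k)}(D)\Big[\Big(\sum_at_a\Xi_a\Big)^k\Big].$$

This has degree $r$ in $t$, so the alternating sum in (1) extracts its coefficient of $t_1\cdots t_r$. Thus

$$U=F(D)+\sum_{k=1}^{r-1}\frac{(r-k)!}{r!}\sum_{|I|=k}F^{(k)}(D)[(\Xi_a)_{a\in I}].$$

The derivative terms are centered and mutually orthogonal. Each one of order $k$ has second moment at most $M^2(Ak)^{2k}b^{-k}$. Taking $C_0\ge e^2$, we obtain $\mathbf EU=F(D)$ and

$$\mathbf E\|U-F(D)\|^2\le M^2\sum_{k=1}^{r-1}\frac{(e^2\epsilon)^k}{\binom rk}\le\frac{CM^2\epsilon}r.$$

Since $(C_0\epsilon)^r\le C\epsilon/r$, both estimates for $T$ follow.

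Lemma 3 gives the analyticity claims. For the bound on $\Delta$, take $b=\lceil e^2C_0A^2\rceil$ and $r=\lfloor n/b\rfloor$. The reports have bias at most $CBe^{-r}$ and second moment at most $CB^2$. The server takes a median of $\lceil C\log P\rceil$ group means for each candidate. By Chebyshev's inequality and a union bound, the expected largest deviation from the means is at most $CB\sqrt{\log P/N}$. If there are too few examples or clients for this procedure, the claim follows from $\Delta\le B$. ∎

#### Proof of Theorem 3

For $\xi=\delta_z-D$, differentiating the stationarity condition gives

$$F''(D)[\xi,\xi]=-\langle v,H^{-1}v\rangle,\qquad v=\nabla\ell(W_*;z)-\mathbf E_D\nabla\ell(W_*).$$

Apply Lemma 4 with $r=4$ and take expectations. The linear term vanishes, and the quadratic term is $-\operatorname{tr}(H^{-1}\Sigma)/(2n)$. The cubic term is $O(B\kappa^3/n^2)$, and the remainder is $O(B\kappa^4/n^2)$.

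For the example, let $y=\pm1$ be a fair label, and use the margin vector $w$ with penalty $\lambda\|w\|^2/4$.

The first extractor outputs a uniformly random one of $m=\lceil\kappa\rceil$ basis vectors, determined by a part of the input that is independent of $y$. Then $F=\log2$, $\Sigma=I/(4m)$ and $H=(1/(4m)+\lambda/2)I$. So

$$\operatorname{tr}(H^{-1}\Sigma)=\frac m{1+2m\lambda}\ge\frac\kappa3.$$

For $n\ge C\kappa^3$, its expected training value is at most $\log2-\kappa/(7n)$.

The second extractor outputs $aye_1$. All examples then have the same loss function, so its training and population values agree. By continuity, choose $a\in(0,1]$ to make this value $\log2-\kappa/(8n)$.

By the law of large numbers, joint training selects the first extractor. Pooled training converges to the population values and selects the second. ∎

**Remark (Prompts).** Theorem 2 is not limited to linear heads. Suppose that a loss $\ell(p;z)$ is holomorphic in the personal parameter on the complex ball $\|p-p_0\|<\varrho$, with $|\ell|\le B$ and $\|\nabla\ell\|\le G$. Add the penalty $\frac\lambda2\|p-p_0\|^2$, now with any $\lambda\ge4G/\varrho$.

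For $\|\nu\|_1<1$, the map $p\mapsto p_0-\mathbf E_{\mu+\nu}\nabla\ell(p)/\lambda$ sends the ball into the ball of half the radius. By Proposition 3 and Cauchy's estimate, the objective at the unique stationary point in the ball is $(2B+\lambda\varrho^2,2)$-analytic. Softmax attention is real-analytic in its prompts. So (1) also has exponentially small bias for prompt modules of the kind used in FedPFT, under such a penalty.
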